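# Lower bounds for nonnegative spline models with small semidefinite blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the conic models used in shape constrained spline estimation can be improved without enlarging their semidefinite blocks. Papp and Alizadeh describe the nonnegative univariate splines of degree at most $2k-1$ exactly, with two blocks of order $k$ per piece. We fix $k\ge2$ and a larger degree $n$, and count the blocks of order $k$ needed to approximate from the inside all nonnegative splines with $m$ equal pieces, up to relative $L_1$ error $\varepsilon\to0$.

For $n=2k$ and $n=2k+1$ the answer is $\Theta(m\log(1/\varepsilon))$. For every fixed $n\ge4k$ it is $m(\log(1/\varepsilon))^{2+o(1)}$. For the degrees in between we only show that it lies between these two orders.

We also prove that a sieve which certifies nonnegativity with a bounded number of blocks of order $k$ per knot interval has worst-case uniform approximation order at most $2k$, whatever its degree and knots. Hence the cubic spline sieve has the best possible order among second order cone sieves of bounded size per interval.

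**Keywords:** splines, nonnegative polynomials, second order cone programming, semidefinite programming, extended formulations, saturation

## 1 Introduction

We examine the cost of imposing nonnegativity on a spline estimator. Papp and Alizadeh (2014) impose it exactly, by second order cone programming (SOCP) up to degree three and by semidefinite programming (SDP) beyond. They compare this with linear models built from a nonnegative basis.

In their exact models the order of the matrices grows with the degree. One could instead keep the matrices small, use more of them, and give up a thin layer of the cone of nonnegative splines. We determine the price of doing so, in most degrees. For SOCP, with $L=\log(1/\varepsilon)$, the results are as follows. The first column is the model of Papp and Alizadeh.

| Degree (fixed) | $\le3$ | $4,5$ | $6,7$ | $\ge8$ |
|---|---|---|---|---|
| Three-dimensional cones per piece | $\le 2$, exact | $\Theta(L)$ | between $cL$ and $L^{2+o(1)}$ | $L^{2+o(1)}$ |

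The lower bounds allow arbitrary auxiliary variables, and constraints that couple distant pieces.

Section 2 states the theorems and reduces them to a single interval. Section 3 proves the lower bounds, and Section 4 gives models that match them. Two longer arguments are placed in the appendices.

### 1.1 Earlier work and our contribution

**Exact representations.** Fawzi (2019) proved that the nonnegative quartics have no exact SOCP representation; see also Ahmadi et al. (2017). Averkov (2019) extended this to degree $2k$ and blocks of order $k$, and Saunderson (2020) to cones with short chains of faces. These proofs apply Turán's or Ramsey's theorem to patterns of exact zeros, and they state no bound in terms of an approximation error. Song and Parrilo (2021) do treat approximation by small blocks, but for semidefinite cones of growing order.

Our logarithmic bound uses the test polynomials of Fawzi and Averkov. It replaces Ramsey's theorem by a cheaper selection, of the kind introduced by Erdős and Rado (1952), and it replaces ranks by regularized determinants.

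**Polyhedral approximations.** Ben-Tal and Nemirovski (2001) approximate the three-dimensional second order cone with $O(L)$ inequalities. Bogomolov et al. (2015) multiply such formulations together. They describe the polynomials of degree $n$ that are nonnegative on $M$ equally spaced points with $O(\log M)^{\lfloor n/2\rfloor}$ inequalities. Our logarithmic upper bound is a direct combination of these two ideas.

Bogomolov et al. also note that zero patterns cannot give a lower bound above $O(n^2\log M)$, even for linear models. Our nearly quadratic lower bound holds for semidefinite models and uses the magnitude of a polynomial near its zeros. Its main ingredient, Lemma 3, says that on average one block can be useful at only a few length scales.

**Saturation.** De Boor and Daniel (1974) showed that splines with nonnegative B-spline coefficients may approximate only to second order. Theorem 3 gives the corresponding limit for every block order.

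## 2 Conic models and their size

### 2.1 Main results

Let $\mathbb S^k_+$ be the cone of real positive semidefinite $k\times k$ matrices. Throughout, $k\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and the degree.

**Definition 1.** A *model of order $k$ and size $R$* is a cone of nonnegative functions of the form $\mathcal K=\pi(\mathcal L\cap(\mathbb S^k_+)^R)$, where $\mathcal L$ is a linear subspace and $\pi$ is a linear map.

Linear equations are not counted. A linear inequality takes one block, and a second order cone of dimension $d$ takes at most $d$ blocks of order two. Thus lower bounds for $k=2$ bound the total dimension of the cones in an SOCP model.

Let $\mathcal P_{n,m}$ be the cone of nonnegative $C^{n-1}$ splines of degree $n$ on an interval divided into $m$ equal pieces. A model is *$\varepsilon$-accurate* if every $f\in\mathcal P_{n,m}$ has some $g\in\mathcal K$ with $\|f-g\|_1\le\varepsilon\|f\|_1$. Let $N_k(n,m,\varepsilon)$ be the least size of an $\varepsilon$-accurate model $\mathcal K\subseteq\mathcal P_{n,m}$ of order $k$. For $n\le2k-1$, Papp and Alizadeh's model gives $N_k\le2m$.

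The next two theorems hold for all $m\ge1$ and all $0<\varepsilon\le\varepsilon_0(n,k)$, with $L=\log(1/\varepsilon)$.

**Theorem 1.** *If $n\ge2k$, then $N_k(n,m,\varepsilon)\ge cmL$. If $n\in\{2k,2k+1\}$, then also $N_k(n,m,\varepsilon)\le CmL$.*

**Theorem 2.** *If $n\ge4k$, then*
$$\frac{c\,mL^2}{(\log L)^{3k+2}}\le N_k(n,m,\varepsilon)\le mL^2(\log L)^C .$$
*The upper bound holds for every $n$.*

Both lower bounds remain true if $\mathcal K$ may contain arbitrary nonnegative integrable functions. The third theorem permits arbitrary knots.

**Theorem 3.** *Take a knot sequence in $[0,1]$ with mesh size $h$. Let $\mathcal F$ be a set of functions whose restrictions to each knot interval lie in a model of order $k$ and size $r\ge1$. Then there is a polynomial $p(x)=\prod_{l=1}^k(x-a_l)^2$, with all $a_l\in[0,1]$, such that*
$$\inf_{g\in\mathcal F}\ \sup_{[0,1]}|p-g|\ge e^{-Cr}h^{2k},$$
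*where $C$ depends only on $k$.*

Nonnegative splines of degree $2k-1$ have $r=2$. They approximate every nonnegative $C^{2k}$ function within $O(h^{2k})$: take an unconstrained spline approximant and add a constant. So the order $2k$ is attained. Raising it to $2k+\delta$ requires $r\ge c\delta\log(1/h)$ as $h\to0$.

### 2.2 Reduction to a single interval

We use the factorization theorem of Gouveia et al. (2013) in the following form. If a linear functional $\ell$ is nonnegative on a model $\mathcal K$, then there are matrices $\mathbf B_i\succcurlyeq0$ with
$$\ell(\pi(\mathbf X))=\sum_{i=1}^R\langle\mathbf X_i,\mathbf B_i\rangle\qquad\text{for all }\mathbf X\in\mathcal L\cap(\mathbb S^k_+)^R.\tag{1}$$
No Slater condition is needed. Indeed, $\mathcal L$ meets the relative interior of the smallest face containing the feasible set. That face is a product of semidefinite cones, and conic duality applies in its span.

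**Definition 2.** Let $V_1,\dots,V_r$ be spaces of real functions on $[0,1)$, each of dimension at most $k$. A function is *representable* if it equals $\sum_i g_i$, where $g_i$ is a sum of squares of elements of $V_i$. The spaces form a *$(z,\varepsilon)$-system of size $r$* if every polynomial
$$p(y)=\prod_{l=1}^z(y-a_l)^2,\qquad a_l\in[0,1],\tag{2}$$
is uniformly within $\varepsilon$ of a representable function.

Any function $\mathbf B(y)\in\mathbb S^k_+$ is a sum of $k$ functions $\boldsymbol\beta(y)\boldsymbol\beta(y)^\top$. Hence all functions $\langle\mathbf X,\mathbf B(y)\rangle$ with $\mathbf X\succcurlyeq0$ are representable with $k$ fixed spaces.

**Lemma 1.** *Let $2\le 2z\le n$. An $\varepsilon$-accurate model of order $k$ and size $R$ yields a $(z,C\sqrt\varepsilon)$-system of size at most $CR/m$.*

*Proof.* Scale the knots to $0,1,\dots,m$. Expand a polynomial (2) in B-splines with integer knots. The $i$th coefficient is a monic polynomial in $i$ of degree $2z$ with bounded coefficients, so it is positive for $|i|>C$.

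Delete the terms with $|i|>C+n+1$. At each point, either no nonzero term was deleted or all remaining terms are nonnegative. The resulting spline $f_p$ is therefore nonnegative. It equals $p$ on $[0,1]$, has bounded integral, and vanishes outside $[1-D,D]$ for an integer $D=D(n)$.

Consider the $\lceil m/D\rceil$ intervals $I_t=[tD,tD+1]\subseteq[0,m]$. Divide each into $\nu=\lceil\varepsilon^{-1/2}\rceil$ equal parts. By (1), the mean of $g=\pi(\mathbf X)$ over the part containing $y$ is $\sum_i\langle\mathbf X_i,\mathbf B_i(y)\rangle$, for step functions $\mathbf B_i\succcurlyeq0$.

Put $\mathbf M_{it}=\int_{I_t}\mathbf B_i$ and $\mathbf M_i=\sum_t\mathbf M_{it}$. Say that $t$ *owns* $i$ if $\operatorname{tr}(\mathbf M_i^\dagger\mathbf M_{it})>1/2$, where $\dagger$ denotes the pseudoinverse. For each $i$ these traces sum to at most $k$. So some $t$ owns at most $2kDR/m$ blocks; fix such a $t$. If $t$ does not own $i$, then $\mathbf M_{it}\preccurlyeq\mathbf M_i/2$, that is,
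$$\mathbf M_{it}\preccurlyeq\sum_{t'\ne t}\mathbf M_{it'} .$$

Let $g\in\mathcal K$ approximate $f_p(\cdot-tD)$, which vanishes on every other $I_{t'}$. The blocks not owned by $t$ have total integral over $I_t$ at most $\sum_{t'\ne t}\int_{I_{t'}}g\le C\varepsilon$. Their sum is thus at most $C\nu\varepsilon$ at each point of $I_t$. The owned blocks consequently reproduce the translate of $p$ within $C\nu\varepsilon+C/\nu\le C\sqrt\varepsilon$. □

## 3 Lower bounds on a single interval

### 3.1 Polynomials with $k$ double zeros

The first lemma finds $k$ zeros that force many blocks to be small at one further point.

**Lemma 2.** *Let $V_1,\dots,V_s$ be spaces of dimension at most $k$ of functions on a finite set $T$, with $|T|\ge2^{k(s+1)}$, and let $0<\varepsilon\le1$. There are distinct points $b_1,\dots,b_k,x\in T$ with the following property. If $g$ is a sum of squares from one of the $V_i$, with $g\le2$ on $T$ and $g(b_l)\le\varepsilon$ for all $l$, then $g(x)\le C\varepsilon^{1/(k+1)}$.*

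*Proof.* For each $V_i$, choose interpolation points maximizing the absolute determinant of a basis. The corresponding Lagrange basis $\boldsymbol\beta_i$ has entries bounded by one. Given $b_1,\dots,b_l$, define
$$\mathbf H_{il}=\varepsilon\mathbf I+\sum_{t\le l}\boldsymbol\beta_i(b_t)\boldsymbol\beta_i(b_t)^\top,\qquad h_{il}(y)=\varepsilon\,\boldsymbol\beta_i(y)^\top\mathbf H_{il}^{-1}\boldsymbol\beta_i(y).$$
The value $h_{il}(y)$ is nonincreasing in $l$. Put $\omega=(k+1)^2\varepsilon^{1/(k+1)}$.

Start with $T_0=T$. For $l=0,\dots,k-1$, classify the points $y\in T_l$ by the set $\{i:h_{il}(y)\le\omega\}$. Take $b_{l+1}$ from a largest class, and let $T_{l+1}$ be the rest of that class. Then $|T_l|\ge2^{(k-l)(s+1)}$, so we can pick $x=b_{k+1}\in T_k$.

Fix $i$. The rank-one update formula for determinants gives
$$\prod_{l=0}^k\Big(1+\frac{h_{il}(b_{l+1})}{\varepsilon}\Big)=\det(\mathbf H_{i,k+1}/\varepsilon)\le\Big(\frac{(k+1)^2}{\varepsilon}\Big)^k .$$
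Hence $h_{il}(b_{l+1})\le\omega$ for some $l$. By the selection rule $h_{il}(x)\le\omega$, and therefore $h_{ik}(x)\le\omega$.

Write $g=\boldsymbol\beta_i^\top\mathbf X\boldsymbol\beta_i$ with $\mathbf X\succcurlyeq0$. The diagonal entries of $\mathbf X$ are values of $g$, so $\langle\mathbf X,\mathbf H_{ik}\rangle\le3k\varepsilon$. Thus $g(x)\le\langle\mathbf X,\mathbf H_{ik}\rangle h_{ik}(x)/\varepsilon\le3k\omega$. □

**Proposition 1.** *A $(k,\varepsilon)$-system of size $r$, with $\varepsilon\le1$, satisfies $\log(1/\varepsilon)\le C(r+1)$.*

*Proof.* Apply Lemma 2 to the grid of spacing $1/M$ in $[0,1)$, where $M=2^{k(r+1)}$. For $p(y)=\prod_l(y-b_l)^2$ we obtain $M^{-2k}\le p(x)\le\varepsilon+Cr\varepsilon^{1/(k+1)}$. □

Together with Lemma 1, this proves the lower bound in Theorem 1.

*Proof of Theorem 3.* Apply (1) to the point evaluations on a longest knot interval, and rescale that interval to $[0,1]$. If all the stated polynomials had distance less than $\varepsilon h^{2k}$ from $\mathcal F$, we would obtain a $(k,\varepsilon)$-system of size $kr$. Proposition 1 rules this out for $\varepsilon=e^{-Cr}$ with $C$ large. □

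### 3.2 Polynomials with $2k$ double zeros

We now use two groups of $k$ zeros. The first is a random cluster near $x$, which leaves only a few blocks able to contribute at $x$. The second group comes from Lemma 2 and eliminates those few.

Fix integers $q\ge8k$ and $J\ge2$. Work on the grid of spacing $q^{-2J}$ in $[0,1)$. A *cell of level $j$* is the set of grid points in an interval $[iq^{-j},(i+1)q^{-j})$ with $i$ an integer. Let $\ell(y,a)$ be the largest level, at most $2J$, at which $y$ and $a$ share a cell. For $J\le j<2J$ define
$$W_j(y,a)=\begin{cases}q^{k(j-\ell(y,a))},&\ell(y,a)\le j,\\ q^{j-\ell(y,a)},&\ell(y,a)\ge j,\end{cases}\qquad \|f\|_{j,a}=\max_{y\in Q}\frac{|f(y)|}{W_j(y,a)},$$
where $Q$ is the cell of level $J$ containing $a$.

A *$j$-configuration* is a tuple $(x,a_1,\dots,a_k)$ of points in one cell of level $j$. For such a tuple,
$$q^{kj}\prod_{t=1}^k|y-a_t|\le W_j(y,a_l)\qquad(y\in Q,\ 1\le l\le k).\tag{3}$$
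Call a space $V$ *active* at the configuration if some $f\in V$ has $|f(x)|>1/q$ and $\|f\|_{j,a_l}\le1$ for all $l$.

**Lemma 3.** *Fix a cell $Q$ of level $J$ and a space $V$ of dimension at most $k$. Draw a $j$-configuration by choosing a cell of level $j$ in $Q$ uniformly, and then $k+1$ independent uniform points in it. With $P=J\log_2q$,*
$$\sum_{j=J}^{2J-1}\Pr(V\text{ is active at the $j$-configuration})\le C(\log P)^{3k}.$$

The proof is in Appendix A.

**Proposition 2.** *A $(2k,\varepsilon)$-system of size $r\ge2$ satisfies $\log(1/\varepsilon)\le C\sqrt r\,(\log r)^{3k/2+1}$.*

*Proof.* By adding zero spaces we may assume that $r$ is large. Take $q=\lceil C_1r\rceil$ and $J=\lceil C_1\sqrt r(\log r)^{3k/2}\rceil$, with $C_1$ a large constant. Then $P\le r$. We must show that $\log(1/\varepsilon)\le CJ\log q$, so we may assume $\varepsilon\le q^{-(6k+2)J}$.

Choose $Q$ uniformly too. By Lemma 3 there is a level $j$ at which the expected number of active spaces is at most $Cr(\log r)^{3k}/J\le(J-1)/4$. Call a $j$-configuration *good* if at most $J-1$ spaces are active and $|x-a_l|\ge q^{-j}/(16k)$ for all $l$. The first condition fails with probability at most $1/4$. The second fails with probability at most $k(1/(8k)+1/q)\le1/4$.

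Thus at least half of the cells of level $J$ contain a good configuration. Choose one in each of at least $q^J/4$ pairwise nonadjacent cells. At least
$$\frac{q^J}{4(r+1)^{J-1}}\ge2^{kJ}$$
of these configurations have the same set $S$ of active spaces. Apply Lemma 2 to $S$ and to the first points of these configurations. It returns $b_1,\dots,b_k,x$. Let $a_1,\dots,a_k$ and $Q$ be the points and the cell that belong with $x$. Set
$$p(y)=\prod_{l=1}^k(y-a_l)^2(y-b_l)^2,\qquad\gamma=q^{-2kj}\prod_{l=1}^k(x-b_l)^2\ge q^{-6kJ},$$
and let $\sum_i g_i$ approximate $p$ within $\varepsilon$.

For $y\in Q$ we have $|y-b_l|\le2|x-b_l|$ and $W_j\ge q^{-J}$. Hence (3) gives
$$g_i(y)\le p(y)+\varepsilon\le2\cdot4^k\gamma\,W_j(y,a_l)^2\qquad\text{for all }i,l.$$
By the Cauchy–Schwarz inequality there is $f\in V_i$ with $f^2\le g_i$ everywhere and $f(x)^2=g_i(x)$. If $V_i$ is not active, it follows that $g_i(x)\le2\cdot4^k\gamma q^{-2}$. If $V_i$ is active, Lemma 2 bounds $g_i(x)$. Altogether,
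$$(16k)^{-2k}\gamma\le p(x)\le\varepsilon+2\cdot4^k\gamma rq^{-2}+Cr\varepsilon^{1/(k+1)}.$$
The middle term on the right is at most half of the left side. So $\varepsilon^{1/(k+1)}\ge cq^{-6kJ}/r$, as required. □

Lemma 1 and Proposition 2 give the lower bound in Theorem 2.

## 4 Models that match the lower bounds

**Proposition 3.** *Let $d\ge3$ be an integer.*

*(a) There are $2d+3$ nonnegative functions on $[0,1)$ whose cone contains $(x-a)^2+4^{-d}$ for every $a\in[0,1]$.*

*(b) For fixed $z\ge1$ there are at most $Cd^2(\log d)^C$ nonnegative functions on $[0,1)$ whose cone contains $p+4^{1-d}$ for every $p$ of the form (2).*

*Proof.* Part (a) is the folding construction of Ben-Tal and Nemirovski, applied to the parabola as in Bogomolov et al. Put $\tau_0(x)=x$, $s_j=\tau_j-2^{-j-1}$ and $\tau_{j+1}=|s_j|$, so that $0\le\tau_j\le2^{-j}$. Telescoping $(\tau_j(x)-\tau_j(a))^2$ gives
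$$\begin{aligned}(x-a)^2+4^{-d}={}&4\sum_{j<d}\big(s_j(a)^-s_j(x)^++s_j(a)^+s_j(x)^-\big)\\&+\tau_d(x)^2+2\tau_d(a)\big(2^{-d}-\tau_d(x)\big)+\big(2^{-d}-\tau_d(a)\big)^2 .\end{aligned}$$
Part (b) serves only to show that the exponent in Theorem 2 is sharp. It is proved in Appendix B. □

*Proof of the upper bounds in Theorems 1 and 2.* Let $f$ be a polynomial of degree at most $n$, nonnegative on $[0,1]$. Factoring $f$ and expanding shows that it is a nonnegative combination of polynomials $wp$ of degree at most $n$. Here $w\in\{1,x,1-x,x(1-x)\}$, and $p$ has the form (2) with $z\ge0$. Each $wp$ has integral at least $c$, so the weights sum to at most $C\int f$.

If $n\le2k+1$, write each nonconstant $p$ as $(x-a)^2v(x)^2$ with $\deg v<k$. Use the spaces $\{\sqrt{wu}\,v:\deg v<k\}$, where $u$ ranges over the functions in (a). For general $n$, use the lines spanned by $\sqrt{wu}$, with $u=1$ or $u$ from (b) for some $z\le n/2$. In both cases add the lines spanned by the square roots of the Bernstein polynomials of degree $n$.

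Let $\mathcal K_0$ be the cone of representable polynomials of degree at most $n$. It is a model, because being such a polynomial is a linear condition on the Gram matrices. Proposition 3 gives $f+e\in\mathcal K_0$ for a polynomial $e$ of degree at most $n$ with $|e|\le C4^{-d}\int f$. The Bernstein coefficients of $e$ obey a bound of the same form. Consequently
$$f+C4^{-d}\textstyle\int f\in\mathcal K_0 .\tag{4}$$

Let $\mathcal K$ consist of the splines whose rescaled pieces all lie in $\mathcal K_0$. Given a nonnegative spline $f$, let $\eta_t$ be the constant that (4) adds to its $t$th piece. Let $E_t$ be the sum of the $n+1$ B-splines that are nonzero on that piece, so that $E_t=1$ there. B-splines have nonnegative Bernstein coefficients (Papp and Alizadeh, 2014, Theorem 2). Hence $f+\sum_t\eta_tE_t\in\mathcal K$. Its distance from $f$ is at most $C4^{-d}\|f\|_1$, so $d=O(L)$ suffices. □

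## 5 Discussion

Among sieves with a bounded number of blocks of a given order per piece, the odd degree models of Papp and Alizadeh already have the best approximation order. The next two degrees cost a logarithmic factor. From degree $4k$ on, blocks of order $k$ save at most a power of $\log\log(1/\varepsilon)$ over linear inequalities, since the upper bound in Theorem 2 uses only linear inequalities.

We have not determined the order of $N_k$ for $2k+2\le n<4k$. Our results concern worst-case approximation and model size, and we make no claim about statistical risk. The constants grow rapidly with the degree, and Proposition 3(b) is not intended as a practical method.

## A Proof of Lemma 3

All functions are restricted to $Q$.

### A.1 One zero is nearly redundant

Write $\|f\|_{(l)}=\max_{t\ne l}\|f\|_{j,a_t}$. We claim that if $V$ is active, then some $l$ satisfies
$$\|f\|_{j,a_l}\le q^2\|f\|_{(l)}\qquad\text{for all }f\in V.\tag{5}$$
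Suppose not. Choose $\phi_1,\dots,\phi_k\in V$ with $\|\phi_l\|_{j,a_l}=1$ and $\|\phi_l\|_{(l)}<q^{-2}$, and let $\phi_0$ witness activity. There is a nontrivial relation $\sum_{l=0}^kc_l\phi_l=0$. Put $s=\sum_{l\ge1}|c_l|$.

Since $W_j(x,a_t)\le1$, we have $|\phi_l(x)|<q^{-2}$ for $l\ge1$. Evaluating the relation at $x$ gives $|c_0|\le s/q$. Applying the norm $\|\cdot\|_{j,a_l}$ gives $|c_l|\le|c_0|+s/q^2$. So $s\le2ks/q$, and all coefficients vanish. This contradiction proves the claim.

By symmetry, at the cost of a factor $k$ in probability, we may require (5) for $l=k$. Choose an Auerbach basis of $V$ for the norm $\|\cdot\|_{(k)}$, as a function of $a_1,\dots,a_{k-1}$ only. Its vectors have norm one, and $\phi_0$ has coordinates of modulus at most one in it. Some basis vector $\psi$ therefore has $|\psi(x)|\ge1/(kq)$. The function $f=q^2\psi$ satisfies
$$|f(x)|\ge1,\qquad\|f\|_{j,a_k}\le q^4 .$$
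At the cost of another factor $k$, we fix the position of $\psi$ in the basis.

We now couple the levels. Draw $a$ uniformly from $Q$, and let $Q_j$ be its cell of level $j$. At each level use $a_k=a$, draw fresh points $a_1,\dots,a_{k-1}$ from $Q_j$, and call the resulting function $f_j$. Let $\mathcal F_j$ be the $\sigma$-field generated by $Q_j$ and the fresh points up to level $j$. Then $f_j$ is $\mathcal F_j$-measurable, and given $\mathcal F_j$ the point $a$ is uniform on $Q_j$.

Put $\mu_j(Y)=|Y\cap Q_j|/|Q_j|$ and $\mathcal A=\{j:J\le j<2J,\ \|f_j\|_{j,a}\le q^4\}$. It suffices to prove
$$\mathbb E\sum_{j\in\mathcal A}\mu_j\{|f_j|\ge1\}\le C(\log P)^{3k}.\tag{6}$$
For $j\in\mathcal A$ and $J\le i\le 2J$, the definition of the norm gives
$$\max_{Q_i}|f_j|\le\begin{cases}q^{4+k(j-i)},&i\le j,\\ q^{4-(i-j)},&i\ge j.\end{cases}\tag{7}$$

### A.2 A family of partitions

A *node* is a triple $(I,Y,U)$, where $I$ is an interval of levels, $Y\subseteq Q_{\min I}$, and $U\subseteq V$ is a subspace. We write $|I|$ for the number of levels in $I$. For a node and $y\in Y$, put
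$$u(y)=\max\{|f(y)|:f\in U,\ \max_Y|f|\le1\}.$$
Its *layers* are the disjoint sets
$$Y_\lambda=\{y\in Y:2^{-\lambda}<u(y)\le2^{1-\lambda}\},\qquad1\le\lambda\le\Lambda:=\lceil\log_2(8q^{4+kJ})\rceil\le CP .$$

The root is $(\{J,\dots,2J-1\},Q,V)$. A child of $(I,Y,U)$ is specified by an index $\lambda$, a subinterval $I'\subseteq I$, and a set $Z$ of fewer than $k$ levels in $[J,\min I']$. The child is
$$\big(I',\ Y_\lambda\cap Q_{\min I'},\ \operatorname{span}\{f_j:j\in Z\}\big).$$
There are at most $P^C$ sequences of at most $k$ specifications. For each fixed sequence, the resulting node and its layers are $\mathcal F_{\min I}$-measurable.

We claim that, with probability at least $1-1/J$, all these nodes satisfy
$$\sum_\lambda\max_{j\in I}\mu_j(Y_\lambda)\le C(\log P)^2\max_{j\in I}\mu_j(Y).\tag{8}$$
The argument is the stopping time iteration of John and Nirenberg (1961). Fix a sequence of specifications and a number $\theta>0$. Let $\tau$ be the first level in $I$ with $\mu_\tau(Y)>\theta$, or $\infty$ if there is none. Define
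$$A_j=\sum_\lambda\max\{\mu_i(Y_\lambda):i\in I,\ i\le j,\ i<\tau\},$$
with empty maxima equal to zero. This adapted process is nondecreasing, and its increments are at most $\theta$.

Each $\mu_i(Y_\lambda)$, $i\in I$, is a nonnegative martingale. Integrate Doob's maximal inequality from $\theta/\Lambda$ to $\theta$. For $j<\tau$, this bounds the conditional expectation of the future growth of $A$ by
$$\sum_\lambda\big(\theta/\Lambda+\mu_j(Y_\lambda)\log\Lambda\big)\le\theta(1+\log\Lambda).$$
Let $D=\theta(3+2\log\Lambda)$. Markov's inequality, applied when $A$ first exceeds $D,2D,\dots$, gives
$$\Pr\big(A_{\max I}>(t+1)D\big)\le2^{-t}.$$

If $Y$ is nonempty, then $\max_{j\in I}\mu_j(Y)\in[q^{-J},1]$. Take a union bound over the sequences and the $O(P)$ powers of two $\theta$ in this range, with $t=\lceil C\log P\rceil$. Using the least such $\theta$ with $\theta\ge\max_{j\in I}\mu_j(Y)$ yields (8).

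### A.3 Induction on the dimension

Assume (8) from now on. The complementary event contributes at most one to (6).

Call a node of generation $k-\kappa$ *tight* if $\dim U\le\kappa$ and, for every $j\in I\cap\mathcal A$, there is $\tilde f_j\in U$ with $|f_j-\tilde f_j|\le q^{-|I|}$ on $Y$. We show by induction on $\kappa$ that tight nodes satisfy
$$\sum_{j\in I\cap\mathcal A}\mu_j\big(Y\cap\{|f_j|\ge1\}\big)\le K^\kappa\max_{j\in I}\mu_j(Y),\qquad K=C(\log P)^3.\tag{9}$$
The root is tight, so this will prove (6). For $\kappa=0$ the left side vanishes.

Let $\kappa\ge1$. Suppose $j\in I\cap\mathcal A$, $y\in Y$ and $|f_j(y)|\ge1$. Then $|\tilde f_j(y)|\ge1/2$, while $\max_Y|\tilde f_j|\le2q^{4+kJ}$ by (7). So $y$ lies in a layer, and we may treat the layers separately.

Fix a nonempty layer $Y_\lambda$. Let $e\le2J$ be the last level at which $Q_e$ meets $Y_\lambda$, and pick $y^*\in Q_e\cap Y_\lambda$. Levels $j>e$ contribute nothing. For $j\le e$ put $d(j)=\min(|I|,e-j)$, and let $C_0=k(k+6)+6$.

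At most $2C_0$ levels have $d(j)<2C_0$, and each contributes at most $\max_{j\in I}\mu_j(Y_\lambda)$. Group the other levels by the dyadic size of $d(j)$, and cut each group into boundedly many pieces. This gives at most $C\log P$ intervals $I'$ such that $d(j)\ge C_0|I'|$ for all $j\in I'$.

The space $U_0=\{f\in U:f(y^*)=0\}$ has dimension at most $\kappa-1$. Choose $f^*\in U$ with $\max_Y|f^*|\le1$ and $f^*(y^*)=u(y^*)$. On $Y_\lambda$ we have $|f^*|\le2u(y^*)$. For $j\in I'\cap\mathcal A$, inequality (7) gives $|\tilde f_j(y^*)|\le2q^{4-d(j)}$. Hence the function
$$\tilde f_j-\frac{\tilde f_j(y^*)}{u(y^*)}f^*\in U_0$$
differs from $f_j$ on $Y_\lambda$ by at most $\delta:=q^{5-C_0|I'|}$.

The space $U_0$ depends on $y^*$, so it need not belong to any child. We replace it by a span of some of the $f_j$. Let $\|\cdot\|$ be the maximum seminorm on $Y_\lambda\cap Q_{\min I'}$. By (7), $\|f_j\|\le M:=q^{4+k|I'|}$ for $j\in I'\cap\mathcal A$. Scan these levels in increasing order. Select $f_j$ if its distance from the span of the earlier selections exceeds $\omega:=q^{-|I'|}$.

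Fewer than $\kappa$ functions are selected. Otherwise the first $\kappa$ of them, say $\phi_1,\dots,\phi_\kappa$, are all within $\delta$ of $U_0$. There are then coefficients with $\sum|c_l|=1$ and $\|\sum c_l\phi_l\|\le\delta$. Put $t_i=\delta+M\sum_{l>i}|c_l|$. Then
$$\omega|c_i|\le\Big\|\sum_{l\le i}c_l\phi_l\Big\|\le t_i,\qquad\text{so}\qquad t_{i-1}\le(1+M/\omega)t_i .$$
This leads to the contradiction
$$1\le t_0\le\delta(1+M/\omega)^\kappa\le q^{5-C_0|I'|+k(k+6)|I'|}<1 .$$

Cut $I'$ just before each selected level. We obtain at most $\kappa$ intervals. Each of them, together with $\lambda$ and the levels selected up to its left endpoint, specifies a tight child. By induction the layer contributes at most
$$C(\log P)K^{\kappa-1}\max_{j\in I}\mu_j(Y_\lambda).$$
Summing over $\lambda$ with (8) proves (9). □

## B Proof of Proposition 3(b)

We write $p$ as a telescoping sum over dyadic levels. At each level the cells fall into a few classes, and the summand looks the same on all cells of a class.

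**Marked cells.** In this appendix a cell of level $j\le d$ is an interval $[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$, and $i$ is its index. It is *marked* if its distance from some root $a_l$ is less than $2^{-j}$. Each level has at most $3z$ marked cells, and parents of marked cells are marked. Put
$$\underline M(I)=\prod_l\operatorname{dist}(a_l,I)^2,\qquad\overline M(I)=\prod_l\sup_{x\in I}|x-a_l|^2 .$$
The Bernstein coefficients of $p$ on $I$, in degree $2z$, are averages of products of endpoint values of its linear factors. They have modulus at most $\overline M(I)$. If $I$ is unmarked, they are at least $\underline M(I)$.

**Checkpoints.** Let $\lambda(t)$ be the largest power of two not exceeding $\max(1,t/(6z))$. For $w\le j$, let $\Gamma_j(w)$ be the set of multiples of $\lambda(j-w)$ in $[w,j]$. For $w>j$ let it be empty. For distinct roots $a,a'$, let $w(a,a')$ be the least integer $w$ with $10\cdot2^{-w}\le|a-a'|$. Let $\Gamma_j$ be the union of the sets $\Gamma_j(w(a,a'))$.

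Each $\Gamma_j(w)$ has at most $12z+1$ elements, and for given $j$ it is determined by its spacing and cardinality. For given $w$, each spacing contributes at most $12z+1$ elements over all $j$. It follows that:

- $|\Gamma_j|\le C$ and $\Gamma_{j+1}\subseteq\Gamma_j\cup\{j+1\}$;
- for given $j$, the set $\Gamma_j$ takes at most $C(\log d)^C$ values as $p$ varies;
- for given $p$, the set $\Gamma=\bigcup_{j\le d}\Gamma_j$ has at most $C\log d$ elements.

**States.** We use linear hashing (Carter and Wegman, 1979). Given $\theta=(\theta_1,\dots,\theta_d)$ with $\theta_i\in\mathbb F_2^b$, put $H_t(I)=\sum_{i\le t}\xi_i\theta_i$, where $\xi_1,\xi_2,\dots$ are the binary digits that define $I$. Call $\theta$ *suitable* for $p$ if, for every $t\in\Gamma$, the map $H_t$ is injective on the children of the marked cells of level $t-1$.

With $2^b$ of order $\log d$, a random $\theta$ is suitable with probability at least $1/2$. The marked cells and $\Gamma$ have only $2^{O(d)}$ possibilities. Hence a fixed list of $O(d)$ vectors $\theta$ contains a suitable one for every $p$.

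Fix $p$ and a suitable $\theta$ from the list. The *state* of a cell $I$ of level $j$ consists of its index modulo $2^{5z+4}$, the value $H_j(I)$, and the values $H_t(I)$ for $t\in\Gamma_j$. There are at most $C(\log d)^C$ states. The state of a child is determined by its last digit and the state of its parent.

**Claim.** *Let $I$, of level $j$, be a child of a marked cell. Let $I'\ne I$ be marked, of level $j'\ge j$. Suppose that $j'=j$, or that $I$ is unmarked and $\overline M(I')>\underline M(I)$. Then no cell of level $j'$ inside $I$ has the state of $I'$.*

*Proof.* In both cases $I'$ is disjoint from $I$. Choose a root $a$ within $4\cdot2^{-j}$ of all points of $I$, and a root $a'$ within $2\cdot2^{-j'}$ of all points of $I'$. The diameter $\Delta$ of $I\cup I'$ satisfies $2^{-j}\le\Delta\le|a-a'|+6\cdot2^{-j}$. We have
$$j'-j\le z\log_2(2^{j+1}\Delta).\tag{10}$$
This is clear if $j'=j$. In the other case, each ratio $\sup_{I'}|x-a_l|/\operatorname{dist}(a_l,I)$ is at most $2^{j+1}\Delta$, and the ratio for $a'$ is at most $2^{j-j'+1}$. The product of the ratios exceeds one, which gives (10).

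If $|a-a'|<10\cdot2^{-j}$, then $\Delta<2^{4-j}$ and $j'-j\le5z$. The two indices in question are distinct and differ by less than $2^{5z+4}$, so the states differ.

Otherwise $w=w(a,a')\le j$ and $\Delta<2^{5-w}$. Now (10) gives $j'-w\le6z(j-w+1)$, so $\lambda(j'-w)\le j-w+1$. Therefore $\Gamma_{j'}$ contains a level $t\in[w,j]$. The cells $I$ and $I'$ are at distance at least $4\cdot2^{-w}$, so their ancestors of level $t$ are distinct. Both ancestors are children of marked cells, and $H_t$ separates them. □

**The decomposition.** For a cell $I$, let $v(I)$ be the largest $\overline M(I')$ over the marked cells $I'$ that have the same level and state as some cell contained in $I$. Put $v(I)=0$ if there is no such $I'$. This number depends only on the level and state of $I$, and it does not increase on passing to a child.

Define $p_j$ on each cell $I$ of level $j$ as follows. If $I$ has the state of a marked cell $I'$ of that level, then $I'$ is unique by the Claim, and $p_j|_I$ is the translate of $p|_{I'}$. Otherwise $p_j|_I$ is the constant $v(I)$. In either case the Bernstein coefficients of $p_j|_I$ are at most $v(I)$. Also $p_0=p$.

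On a child of $I$, the difference $p_j-p_{j+1}$ depends, up to translation, only on the state of $I$ and the new digit. Its Bernstein coefficients are nonnegative. When $p_j|_I=v(I)$, this follows from the monotonicity of $v$. Otherwise we may assume that $I$ is marked. The difference then vanishes on a marked child, and on an unmarked child $I_1$ the Claim gives $v(I_1)\le\underline M(I_1)$.

Finally, marked cells of level $d$ have $\overline M\le4^{1-d}$. So $p_d+4^{1-d}$ has nonnegative Bernstein coefficients on every cell of level $d$, and hence on both of its halves. We conclude that
$$p+4^{1-d}=\sum_{j<d}(p_j-p_{j+1})+(p_d+4^{1-d})$$
is a nonnegative combination of functions of the following kind. Each equals one Bernstein polynomial on a specified half of every cell of a given level and state, and is zero elsewhere.

Such a function is determined by $\theta$, $j$, $\Gamma_j$, the state, the half and the Bernstein index. As $p$ varies, at most $Cd^2(\log d)^C$ of them occur. □
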